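# On input spectra that exclude false stationary points in output error identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient methods for output error identification may stop at a stationary point that is not the true system. This paper looks for inputs under which no minimal stable model is such a point, for every stable process in the model set and every model order. The criterion is the asymptotic one, and the model has $m$ zeros and $n$ poles, with $m\ge n-1$. Explicit low-pass, high-pass and band-stop spectra with this property are given for arbitrary band edges, and band-pass spectra when $m-n$ is odd. For ARMA noise plus finitely many sinusoids, a necessary and sufficient condition is obtained in closed form. Under all the resulting inputs, every local minimum in the stability region is global. No positive real condition and no prior estimate of the process is used.

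**Keywords:** System identification, output error method, local minima, input design, rational approximation.

## 1. INTRODUCTION

The output error criterion is not convex, and the result of an iterative search depends on the stationary points that it meets. These points depend on the input spectrum, which the user chooses. It is therefore natural to ask which spectra remove the unwanted ones.

One answer rests on positive realness. Let $A_0$ and $A$ be the denominators of the process and of the model. Eckhard and Bazanella [2011] show that a ball around the true parameter is a domain of attraction of steepest descent, for suitable step sizes, if $\Re\{A_0/A\}>0$ throughout the ball at the excited frequencies. They conclude that the spectrum should vanish on a band $(\omega_l,\omega_h)$. Related conditions appear in Söderström and Stoica [1982], Eckhard et al. [2013, 2017] and Hardt et al. [2018]. The band edges, however, depend on the unknown process and on the model. This is unavoidable in that approach: at any $\omega\in(0,\pi)$ the condition fails for $A_0=(1+rq^{-1})^2$ and $A=(1-rq^{-1})^2$ with $r$ near one.

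A second answer uses special inputs that work for all processes. White noise is the classical one, under a condition on the degrees [Söderström, 1975, Söderström and Stoica, 1982, Nayeri, 1990]. Counterexamples outside that setting were given by Fan and Nayeri [1989]. The closest earlier work is Leblond et al. [2002], where the property is called consistency and is shown to hold for rational spectra only under restrictive conditions. (The comparison with that paper rests on its published summary.)

This work pursues two goals. The first is to free the band-limited design from the process: for $m\ge n-1$, any stop band $(\omega_l,\omega_h)$ can be used, provided that the remaining spectrum has the right shape. The second is to decide exactly which ARMA inputs, with or without added sinusoids, work at all orders. The answer has three cases. No novelty is claimed for the first case in the absence of sinusoids, which contains the classical white and autoregressive inputs. To the author's knowledge, the band-limited spectra, the other two cases, the treatment of added sinusoids and the complete converse are new.

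Section 2 fixes the setting. Section 3 relates stationary points to convergence and gives the band-limited spectra. Section 4 contains the classification, Section 5 an exact example, and Section 6 the conclusions.

## 2. PRELIMINARIES

Write $z=q^{-1}$. The system and the model are

$$y(t)=G_0u(t)+e(t),\qquad G_0=z^d\frac{B_0(z)}{A_0(z)},\qquad G=z^d\frac{B(z)}{A(z)}, \tag{1}$$

where $e$ is white noise of variance $\sigma_e^2$, uncorrelated with $u$. All polynomials are real. The denominators have degree at most $n\ge1$ and constant term one, and the numerators have degree at most $m$. Put

$$s=m-n+1,\qquad p=n+m+1=2n+s.$$

The free coefficients of $(A,B)$ form $\theta\in\mathbb R^p$, and those of $(A_0,B_0)$ form $\theta_*$. A polynomial is *stable* if it has no zero in $|z|\le1$. The set of $\theta$ with $A$ stable is $\Gamma$, and $\theta_*\in\Gamma$ is assumed throughout.

The input spectrum is a finite symmetric measure $\mu$ on the circle $z=e^{j\omega}$. Its absolutely continuous part $\Phi\,d\omega/2\pi$ is assumed nonzero. The asymptotic cost is

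$$J(\theta)=\sigma_e^2+\int|G_0-G|^2d\mu . \tag{2}$$

It is minimized by

$$\theta_{i+1}=\theta_i-\gamma_i\nabla J(\theta_i), \tag{3}$$

with the usual backtracking rule: $\gamma_i$ is the largest of $1,\frac12,\frac14,\dots$ for which $\theta_{i+1}\in\Gamma$ and $J(\theta_{i+1})\le J(\theta_i)-\frac{\gamma_i}2\|\nabla J(\theta_i)\|^2$. A *domain of attraction* (DOA) is a set of initial conditions from which $\theta_i\to\theta_*$.

**Definition 1.** A parameter $\theta$ is *minimal* if $A$ and $B$ are coprime and either $\deg A=n$ or $\deg B=m$. A *false stationary point* is a minimal $\theta\in\Gamma$ with $\nabla J(\theta)=0$ and $G\ne G_0$.

**Definition 2.** Fix $s$. An input is *safe* if there is no false stationary point, for any $n\ge1$ with $m=n+s-1\ge0$ and any $\theta_*\in\Gamma$.

We write $\tilde f(z)=f(1/z)$. For a polynomial $P$ with a stated degree bound $k$, its *nominal degree*, we write $P^\#=z^k\tilde P$. The nominal degree of $A$ and $A_0$ is $n$. "The disc" means $|z|<1$, and zeros are counted with multiplicity.

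## 3. CONVERGENCE OF THE ALGORITHM

We first record what a safe input guarantees. The arguments are standard; see Regalia [1995] for the role of non-minimal models. Call a point of the closure $\bar\Gamma$ *degenerate* if it is not minimal or if $A$ has a zero on the circle. Define

$$I(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}|G_0-G|^2\Phi\,d\omega,\qquad \delta_*=\inf\{I(\theta):\theta\text{ degenerate}\}.$$

**Lemma 1.** Let the input be safe.

(a) Every local minimum of $J$ in $\Gamma$ is global.

(b) Let $\theta_*$ be minimal. From any $\theta_0\in\Gamma$ the iterates (3) are bounded, and either they converge to $\theta_*$ or all their accumulation points are degenerate. Moreover $\delta_*>0$, and $\{\theta\in\Gamma:J(\theta)<\sigma_e^2+\delta_*\}$ is a DOA.

**Proof:** (a) Only a non-minimal local minimum needs attention. Write $A=A'X$ and $B=B'X$, where $X(0)=1$, $\deg X\le r$, $\deg A'\le n-r$ and $\deg B'\le m-r$ for some $r\ge1$. Replacing $X$ by a nearby $X'$ of the same kind leaves $G$ unchanged, so it gives another local minimum. Let $f=B_0/A_0-B/A$. Differentiating in the constant coefficient of $B$ gives $\int \bar f/(A'X')\,d\mu=0$.

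This integral is real analytic on the connected set of stable $X'$, so it vanishes for $X'=1-tz$, $|t|<1$. Thus $f$ is orthogonal to $z^k/A'$ for all $k\ge0$. Since $A'f$ is a uniform limit of polynomials on the circle, $\int|f|^2d\mu=0$.

(b) On $\bar\Gamma$ we have $|A|\le2^n$ on the circle, so $I$ has bounded sublevel sets. It is lower semicontinuous by Fatou's lemma, and it vanishes only at $\theta_*$. The degenerate set is closed, so $\delta_*>0$. Since $I\le J-\sigma_e^2$, the iterates are bounded, and each accumulation point satisfies $I(\bar\theta)\le\lim J(\theta_i)-\sigma_e^2$.

Suppose that some $\bar\theta$ is not degenerate, as must happen if $J(\theta_0)<\sigma_e^2+\delta_*$. Near $\bar\theta$ the gradient is Lipschitz, so the steps are bounded below and the descent inequality gives $\nabla J(\bar\theta)=0$. Safety gives $\bar\theta=\theta_*$. Then $J(\theta_i)\to\sigma_e^2$, and every accumulation point equals $\theta_*$. ∎

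Safety will be checked through the classical orthogonality conditions.

**Lemma 2.** Let $R=B_0A-BA_0$, so that $\deg R<p$. A minimal $\theta\in\Gamma$ is stationary if and only if

$$\int \frac{z^{k-s}R}{AA_0(A^\#)^2}\,d\mu=0,\qquad k=1,\dots,p. \tag{4}$$

**Proof:** The variation of $B/A$ is $(A\,\delta B-B\,\delta A)/A^2$, with $\delta A(0)=0$. By minimality the numerator depends injectively on $\delta\theta$, so it ranges over all polynomials of degree less than $p$. Stationarity therefore means that $R/(AA_0)$ is orthogonal to $z^{p-k}/A^2$ for $k=1,\dots,p$. These inner products are real by symmetry, and they equal the integrals (4). ∎

We now give the band-limited spectra. With $[x]_+=\max(x,0)$, let

$$\Phi_0(\omega)=\left[\frac{\cos\omega-\cos\omega_1}{\cos\omega-\cos\omega_2}\right]_+^{1/2},\qquad \omega_1\in[0,\pi],\quad \omega_2\in(0,\pi),\quad \omega_1\ne\omega_2 . \tag{5}$$

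This spectrum vanishes between $\omega_1$ and $\omega_2$. It is low-pass if $\omega_1=\pi$, high-pass if $\omega_1=0$, and band-stop otherwise. Its band-pass counterpart is

$$\Phi_0(\omega)=\frac{[(\cos\omega_1-\cos\omega)(\cos\omega-\cos\omega_2)]_+^{1/2}}{|\sin\omega|},\qquad 0<\omega_1<\omega_2<\pi. \tag{6}$$

**Theorem 3.** Let $s\ge0$, let $C$ be any stable polynomial of degree at most $s$, and let $d\mu=\Phi_0|C|^{-2}d\omega/2\pi$. The input is safe if $\Phi_0$ is given by (5). It is also safe if $\Phi_0$ is given by (6) and $s$ is even.

The proof multiplies a function by its algebraic conjugate, as in the theory of orthogonal polynomials on arcs [Peherstorfer and Steinbauer, 1996], and then counts real zeros modulo two.

**Proof:** Suppose that (4) holds with $R\ne0$. Give $C$ nominal degree $s$, and put $E=AA_0C$ and $H=(A^\#)^2C^\#$, both of nominal degree $p$. Each of $H$ and $E^\#$ has $p$ zeros in the disc. With $t=e^{j\omega}$ and $|z|\ne1$, define

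$$F(z)=\int\frac{t+z}{t-z}\,\Phi_0\frac{d\omega}{2\pi},\qquad \psi(z)=\int\frac{2t}{t-z}\,\frac{R(t)}{E(t)H(t)}\,\Phi_0\frac{d\omega}{2\pi}.$$

Condition (4) says that $\psi=O(z^{-p-1})$ at infinity. The function $S=RF-EH\psi$ is a real polynomial, because the singularities of the two integrands at $z=t$ cancel. Its growth gives $\deg S\le p-1$.

Give $R$ and $S$ nominal degree $p-1$. Since $\tilde F=-F$, in the disc we have

$$RF-S=EH\psi,\qquad R^\#F+S^\#=-E^\#H^\#z^{-p-1}\tilde\psi .$$

Hence *each of $RF-S$ and $R^\#F+S^\#$ has at least $p$ zeros in the disc.*

Let $\Omega_i=1-2z\cos\omega_i+z^2$, and take $\sqrt{\Omega_i}$ analytic in the disc and equal to one at the origin. On the upper half circle its argument is $\omega/2$ for $\omega<\omega_i$, and $\omega/2-\pi/2$ for $\omega>\omega_i$.

*Spectrum (5).* The function $\sqrt{\Omega_1}/\sqrt{\Omega_2}$ belongs to the Hardy space $H^1$, is real at the origin, and has real part $\Phi_0$ on the circle. So it equals $F$ in the disc. It is continuous on $[-1,1]$.

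The polynomial $N=R^2\Omega_1-S^2\Omega_2$, of nominal degree $2p$, is nonzero because $\Omega_1/\Omega_2$ is not the square of a rational function. In the disc,

$$N=\Omega_2(RF-S)(RF+S),\qquad N^\#=\Omega_2(R^\#F+S^\#)(R^\#F-S^\#).$$

The zeros of $N$ in the closed disc and those of $N^\#$ in the disc number $2p$ together. It follows that $N(\pm1)\ne0$, that $f=RF-S$ has exactly $p$ zeros in the disc, and that $R^\#F-S^\#$ has none.

The last function takes the values $f(1)$ and $(-1)^{p-1}f(-1)$ at $1$ and $-1$. So $f(1)f(-1)$ has the sign $(-1)^{p-1}$. But the non-real zeros of $f$ come in pairs, so $f(1)f(-1)$ has the sign $(-1)^p$. This is a contradiction.

*Spectrum (6).* Let $w=\sqrt{\Omega_1}\sqrt{\Omega_2}$. On the circle, $w/(1-z^2)$ has real part $\Phi_0$. Its poles at $\pm1$ are removed by subtracting real multiples of $(1+z)/(1-z)$ and $(1-z)/(1+z)$, which are imaginary on the circle. The result is bounded in the disc and equals $F$. Thus $(1-z^2)F=w-Y$, where $Y=Y^\#$ has nominal degree two.

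Put $T=RY+(1-z^2)S$, of nominal degree $p+1$. Then

$$Rw-T=(1-z^2)(RF-S),\qquad R^\#w-T^\#=(1-z^2)(R^\#F+S^\#).$$

The nonzero polynomial $N=R^2\Omega_1\Omega_2-T^2$ has nominal degree $2p+2$. It vanishes at $\pm1$, and each of $N$ and $N^\#$ has $p$ zeros in the disc coming from the displayed factors. This accounts for all its zeros. Since $w$ is analytic at $\pm1$, neither $Rw+T$ nor $R^\#w+T^\#$ vanishes on $[-1,1]$. These two real functions agree at $1$. At $-1$ they differ by the factor $(-1)^{p-1}=-1$, because $p$ is even. This is again a contradiction. ∎

Taking $(\omega_1,\omega_2)=(\omega_l,\omega_h)$ in (5) gives an input of the kind proposed by Eckhard and Bazanella [2011]. The band edges are now arbitrary, and nonglobal minima are excluded from all of $\Gamma$, for every process, when $m\ge n-1$.

## 4. EXPERIMENT DESIGN

Inputs are commonly built from filtered noise and sinusoids. This section finds all the safe ones among

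$$d\mu=\Phi\frac{d\omega}{2\pi}+\sum_{i=1}^{\nu}a_i\delta_{z_i},\qquad \Phi=\left|\frac DC\right|^2 . \tag{7}$$

Here $C$ is stable, $D\ne0$ has no zero in the disc, and $C$ and $D$ are coprime. The spectral lines $z_i$ are distinct, $a_i>0$, and $\nu=0$ is allowed. Set

$$\ell_0=\max(\deg D,\ \deg C-s),\qquad \ell=\ell_0+\nu .$$

Give $D$ and $C$ the nominal degrees $\ell_0$ and $\ell_0+s$, and put

$$c=C^\#/C,\qquad \Pi=\prod_i(z-z_i),\qquad Z=D^\#\Pi,\qquad \Delta=ZZ^\#=\pm DD^\#\Pi^2 .$$

The $\ell$ zeros of $Z$ lie in the closed disc and are called *nodes*. At a simple node $\lambda$, define

$$K(\lambda)=\begin{cases}(1-|c(\lambda)|^2)/(1-|\lambda|^2),&|\lambda|<1,\\ |c'(\lambda)|,&|\lambda|=1,\ D(\lambda)=0,\\ |c'(\lambda)|+\Phi(\lambda)/a_i,&\lambda=z_i .\end{cases}$$

### 4.1 A test whose size does not depend on the order

We may assume that the origin is not a node. Otherwise substitute $z\mapsto(z+t)/(1+tz)$, where $t\in(-1,1)$ is not a node, and multiply each of $A,A_0,B,B_0,C,D$ by $1+tz$ raised to its nominal degree. In the continuous part of (2), the factors $|1+tz|^{2-2s}$ from the error, $|1+tz|^{2s}$ from $\Phi$ and $|1+tz|^{-2}$ from $d\omega$ cancel. After normalization we obtain an equivalent problem of the form (7), with the same $n$, $s$, $\ell_0$ and $\nu$. Real nodes stay real, $\pm1$ stay fixed, and the origin is no longer a node.

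Congruences below are in the ring $\mathbb R[z]/(\Delta)$, on which $f\mapsto\tilde f$ is well defined. A *unit* is an element that is nonzero at every zero of $\Delta$. Let

$$w_i=a_iz_i^{1-s}C(z_i)C^\#(z_i),\qquad \eta=c\,(1+\vartheta DD^\#\Pi),$$

where $\vartheta$ is a real polynomial with $\vartheta(z_i)=1/(w_i\Pi'(z_i))$, and $\vartheta=0$ if $\nu=0$. Then $\eta$ is a unit, and $\eta=c$ at the zeros of $\Delta$. Since $zc'/c=|c'|$ on the circle, differentiation gives

$$\lambda\eta'(\lambda)/\eta(\lambda)=K(\lambda)\quad\text{at each simple node with }|\lambda|=1. \tag{8}$$

The next reduction is in the spirit of the formula of Day [1975] for Toeplitz determinants with rational symbols.

**Lemma 4.** Let $A$ and $A_0$ be stable. Some $R\neq0$ of degree less than $p$ satisfies (4) if and only if there are polynomials $U,V$ of degree less than $\ell$, not both zero, with

$$UAA_0+\eta V(A^\#)^2\equiv0 . \tag{9}$$

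With $E=AA_0C$ and $H=(A^\#)^2C^\#$, the correspondence is

$$RDD^\#\Pi=UE+VH,\qquad (UE)(z_i)=w_i\Pi'(z_i)R(z_i)\quad\text{for all }i. \tag{10}$$

**Proof:** The polynomial $H$ has degree $L=p+\ell_0$ and all its zeros in the disc, while $E$ is stable of degree at most $L$. Given $R$, write $RDD^\#/(EH)=U_1/H+V_1/E$ with $\deg U_1<L$. Since $\Phi=z^sDD^\#/(CC^\#)$, the $k$-th integral in (4) is the coefficient of $z^{-k}$ in the expansion at infinity of

$$\frac{U_1}{H}+\sum_i\frac{w_iR(z_i)}{(EH)(z_i)\,(z-z_i)}=:\frac U{H\Pi}.$$

So (4) holds exactly when $\deg U<L+\nu-p=\ell$.

This $U$ satisfies (10) for some polynomial $V$. It is the only such polynomial of degree less than $L+\nu$, because (10) fixes $U$ modulo $H$ and modulo $\Pi$. In particular, $R=0$ if and only if $U=V=0$. Since $\deg DD^\#\Pi=\ell+\ell_0$, when $\deg U<\ell$ the conditions $\deg R<p$ and $\deg V<\ell$ are equivalent.

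The second part of (10) says that $\Pi$ divides $R-\vartheta UE$. Hence, given $U$ and $V$, a polynomial $R$ satisfying (10) exists if and only if

$$UE(1-\vartheta DD^\#\Pi)+VH\equiv0.$$

Multiply by the unit $(1+\vartheta DD^\#\Pi)/C$ and use $(DD^\#\Pi)^2\equiv0$ to obtain (9). ∎

The next lemma constructs processes that satisfy the test. It uses Schur's device of adding a reversed polynomial to a dominating one.

**Lemma 5.** Let $s\ge0$. Let $U,V$ be units of degree less than $\ell$ such that $h=-\eta V/U$ is positive at every real node. Suppose that a real rational function $g$, with no pole in the closed disc or at a zero of $\Delta$, satisfies

$$g\equiv\tilde h/h,\qquad |g|<1\text{ on the circle, except at nodes.}$$

Then some minimal process has a false stationary point, for every large $n$, with $n$ even if $-1$ is a node. If the hypotheses hold with $z^2\eta$ in place of $\eta$, the conclusion holds for every large odd $n$.

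**Proof:** *Step 1: there is a stable polynomial $h_1\equiv h$.* Write $\Delta=\Delta_1\Delta_2$, where $\Delta_1$ carries the zeros in the closed disc. By positivity and Hermite interpolation, some real polynomial $\varphi$ has $e^\varphi=h$ modulo $\Delta_1$. Take a long Taylor polynomial of $e^\varphi$ and correct its small error modulo $\Delta_1$. This gives a stable $h_2$ equal to $h$ modulo $\Delta_1$.

Put $h_1=h_2+z^k\Delta_1X_k$, where $X_k$ is the remainder of $(h-h_2)/(z^k\Delta_1)$ modulo $\Delta_2$. The zeros of $\Delta_2$ lie outside the circle, so $X_k\to0$, and $h_1$ is stable for large $k$.

*Step 2: a limiting solution.* Let $Y$ be the denominator of $g$ times $1+tz$, with $t$ small. For large $n$ put

$$A=Y+z^n\tilde Y,\qquad A_0=h_1Y+z^n\,\widetilde{(h_1gY)} .$$

In each sum, the second term divided by the first is analytic in the closed disc, vanishes at the origin, and has modulus at most one on the circle. So neither sum vanishes in the disc, and $A_0$ can vanish on the circle only at nodes.

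Since $A^\#=A$, the zeros of $A$ lie on the circle. We have $A(1)\ne0$, and $A(-1)\ne0$ for even $n$. At a non-real node the phase of $Y$ varies with $t$, so $t$ can be chosen to make $A$ a unit. Now $h_1g\equiv\tilde h$ gives $A_0\equiv hA$. Thus $A_0$ is stable and (9) holds.

For the last assertion of the lemma, perform this step with $n-1$ and $z^2\eta$. At nominal degree $n$ one has $A^\#=zA$, so (9) holds again.

*Step 3: perturbation.* The polynomial $A(rz)$ is stable for $0<r<1$, and stability is an open condition. So $A$ can be replaced by an arbitrarily close stable polynomial of exact degree $n$, coprime to $V$. As $UA$ is a unit, a small correction of $A_0$, of degree less than $2\ell$, restores (9). Adding a generic small multiple of $z^{n-2\ell}\Delta$ then makes $A_0$ of exact degree $n$ and coprime to $AV$. It remains stable. Normalize the constant terms to one, rescaling $U$.

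Lemma 4 gives $R$. By (10), $R$ is coprime to $AA_0$, since $VH\neq0$ at the zeros of $AA_0$. Solve $B_0A-BA_0=R$ with $\deg B<n$. Since $m\ge n-1$, both numerators have degree at most $m$. Both models are minimal because $R$ is coprime to $AA_0$, and Lemma 2 applies. ∎

### 4.2 The safe inputs

**Theorem 6.** The input (7) is safe in each of the following cases:

(i) $\ell\le1$;

(ii) $\ell=2$, the nodes are $1$ and $-1$, and $c(-1)=1$;

(iii) $\ell=2$, the nodes are a non-real pair $\lambda,\bar\lambda$, and

$$|\Re\,c(\lambda)|\le K(\lambda)\,|\Im\lambda| . \tag{11}$$

If $s\ge0$, there are no other safe inputs of the form (7). In every other case, for every sufficiently large $n$, some minimal stable process has a false stationary point.

**Proof of sufficiency:** Suppose that (9) has a nonzero solution, so that $\ell\ge1$. Let

$$b=A^\#/A,\qquad b_0=A_0^\#/A_0,\qquad \beta=b^3b_0,\qquad \rho=\eta(A^\#)^2/(AA_0).$$

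At a node $\lambda$ in the disc, evaluating (9) at $\lambda$ and at $1/\lambda$ gives

$$U(\lambda)+x_1V(\lambda)=0,\qquad V(1/\lambda)+x_2U(1/\lambda)=0, \tag{12}$$

where $x_1=\rho(\lambda)$ and $x_2=(cA^\#A_0^\#/A^2)(\lambda)$. The product $x_1x_2=c(\lambda)^2\beta(\lambda)$ has modulus less than one.

At a simple node on the circle, $U+\rho V$ has a double zero. On the circle, $\Re(zA'/A)=(n-|b'|)/2$ and $\Re(z(A^\#)'/A^\#)=(n+|b'|)/2$. So (8) gives

$$\Re\{\lambda\rho'(\lambda)/\rho(\lambda)\}=K(\lambda)+\tfrac12|\beta'(\lambda)|>0 . \tag{13}$$

*Case (i).* Here $U$ and $V$ are constants, and (12) or (13) forces both to vanish.

*Case (ii).* If $V$ vanishes at one node, so does $U$. Dividing out the common factor and applying (13) at the other node gives $U=V=0$. Otherwise $\rho'=(-U/V)'$ at both nodes, and this derivative is a constant divided by $V^2$. But $\rho(\pm1)>0$, so (13) gives $\rho'(1)>0>\rho'(-1)$, a contradiction.

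*Case (iii), $|\lambda|<1$.* Put

$$k=\frac{|\Im\lambda|}{1-|\lambda|^2},\qquad \kappa=\frac{|1-\lambda^2|}{1-|\lambda|^2}=\sqrt{1+4k^2}.$$

The identity $|1-\chi^2|^2=(1-|\chi|^2)^2+4(\Im\chi)^2$ shows that, for $|\chi|<1$,

$$|1-\chi^2|\ge\kappa(1-|\chi|^2)\iff|\Im\chi|\ge k(1-|\chi|^2), \tag{14}$$

and likewise with strict inequalities.

By (12), neither of the real linear polynomials $U,V$ is zero. Since $U(z)V(z')-V(z)U(z')$ is a constant times $z-z'$, (12) gives

$$|1-x_1x_2|=\kappa|1-x_1\bar x_2|\ge\kappa(1-|x_1x_2|).$$

Write $c$ for $c(\lambda)$ and $\beta(\lambda)=\xi^2$, with $\xi=\xi_1+j\xi_2$ and $t=|\xi|^2<1$. Then $\chi=c\xi$ satisfies both inequalities in (14).

The Schwarz–Pick lemma at $\lambda,\bar\lambda$ gives $|\Im f(\lambda)|\le k(1-|f(\lambda)|^2)$ for every real Blaschke product $f$. Taking $f=c$ and using (11),

$$0<M:=\max(|\Re c|,|\Im c|)\le k(1-|c|^2).$$

Also $M\le(1+|c|^2)/2$, so $M(k+\frac12)\le k$. Taking $f=\beta$ gives $|\xi_1\xi_2|<k(1-t)$, whence

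$$|\xi_1|+|\xi_2|\le\tfrac12(1+t)+|\xi_1\xi_2|<t+(k+\tfrac12)(1-t).$$

Therefore $|\Im\chi|\le M(|\xi_1|+|\xi_2|)<Mt+k(1-t)\le k(1-|c|^2t)$. This contradicts (14).

*Case (iii), $|\lambda|=1$.* The real function $r=-U/V$ has degree at most one, so $|r'(\lambda)||\Im\lambda|=|\Im r(\lambda)|$. It matches $\rho$ and $\rho'$ at $\lambda$. There $\rho/\bar\rho=c^2\beta$, so $\rho/|\rho|=c\xi$ with $\xi^2=\beta(\lambda)$ and $|\xi|=1$. With $M\le1$ defined as before, (13) gives

$$\left(K+\tfrac12|\beta'|\right)|\Im\lambda|\le|\Im(c\xi)|\le M(|\xi_1|+|\xi_2|)\le M+\tfrac12|\Im\beta| .$$

The radial limit of the Schwarz–Pick bound is $|\Im f(\lambda)|\le|f'(\lambda)||\Im\lambda|$. With (11), it gives $M\le K|\Im\lambda|$. It also gives

$$|\Im\beta|\le3|\Im b|+|\Im b_0|\le|\beta'||\Im\lambda| .$$

The first of these inequalities is strict if $\Im b(\lambda)\ne0$, and the second is strict otherwise. This contradicts the previous display.

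**Proof of necessity:** Let $s\ge0$ and let (i)–(iii) fail. We verify the hypotheses of Lemma 5.

*First case: $\ell=2$, with non-real nodes.* Let $P$ be the real polynomial with $P+\tilde P=2Z\tilde Z$. For small $\varepsilon>0$ put

$$g=\frac{\varepsilon P-1}{\varepsilon P+1},\qquad \zeta=g\eta/\tilde\eta .$$

Then $g$ meets the conditions on poles and modulus, and $\zeta\tilde\zeta\equiv1$.

The involution $f\mapsto\zeta\tilde f$ acts on a ring of real dimension four. Multiplication by the unit $z-1/z$ exchanges its two eigenspaces, so each has dimension two. For $W$ of nominal degree two, $(W-\zeta W^\#)/z$ lies in the eigenspace for $-1$. Hence some $W\ne0$ satisfies $W\equiv\zeta W^\#$.

If $W$ has no non-real zero, write $W=UV^\#$ with $U,V$ real of nominal degree one. These are units, and $\tilde h/h\equiv(\tilde\eta/\eta)W/W^\#\equiv g$, as required. It remains to exclude $W=(z-\alpha)(z-\bar\alpha)$ with $\alpha$ non-real. For this $W$,

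$$W^\#-W=(1-|\alpha|^2)(1-z^2).$$

Note also that $\zeta(\lambda)\to-c(\lambda)^2$ as $\varepsilon\to0$.

Let $|\lambda|<1$. Apply (14) to $\chi=jc(\lambda)$. As (11) fails, for small $\varepsilon$ we have $|\zeta|<1$ and $|1-\zeta|>\kappa(1-|\zeta|)$ at $\lambda$. With $\tau=(1-|\alpha|^2)(1-|\lambda|^2)$,

$$|W^\#(\lambda)|^2=(|\lambda-\alpha|^2+\tau)(|\lambda-\bar\alpha|^2+\tau).$$

So $|\zeta(\lambda)|<1$ forces $\tau>0$, and the Cauchy–Schwarz inequality gives $|W^\#(\lambda)|\ge|W(\lambda)|+\tau$. At $\lambda$, then,

$$\frac{|1-\zeta|}{1-|\zeta|}=\frac{|W^\#-W|}{|W^\#|-|W|}\le\kappa,$$

a contradiction.

Let $|\lambda|=1$. At $\lambda$ we have $\lambda\zeta'/\zeta\to2K>0$ and $|1-\zeta|\to2|\Re c|$. For small $\varepsilon$, therefore, $\Re(\lambda\zeta'/\zeta)>0$ and $|1-\zeta|>|\zeta'||\Im\lambda|$. If $|\alpha|=1$, then $W(1-\zeta)\equiv0$ forces $\zeta(\lambda)=1$, which is impossible. Otherwise

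$$\lambda\zeta'/\zeta=(1-|\alpha|^2)\left(|\lambda-\alpha|^{-2}+|\lambda-\bar\alpha|^{-2}\right).$$

So $|\alpha|<1$, and $|\zeta'|\ge2(1-|\alpha|^2)/|W(\lambda)|=|1-\zeta|/|\Im\lambda|$, again a contradiction.

*Second case: $\ell\ge3$, or $\ell=2$ with real nodes.* Move each zero $\lambda$ of $Z$ to $(1-\varepsilon)\lambda$, except that one selected real zero may instead move by $\varepsilon$ in a prescribed direction (inwards if it is $\pm1$). Let $Z_1$ be a selected real irreducible factor after the move, and let $Z_2$ be the product of the others. Put

$$U=\pm Z_1U_0,\qquad V=Z_2^\#,$$

where $U_0$ is a unit independent of $\varepsilon$. Then $U$ and $V$ are units for small $\varepsilon>0$, $\deg V<\ell$, and $V$ has no zero in $[-1,1]$.

We need $\deg U<\ell$, and $\eta U$ of one sign at the distinct real nodes $\lambda_1<\dots<\lambda_r$. The following choices achieve this.

1. If $r\le1$, select any irreducible factor and take $U_0=1$.
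2. If $\eta$ has opposite signs at the ends of some interval $(\lambda_i,\lambda_{i+1})$, select its left end and move it to the right. Give $U_0$ one zero in each other such interval. Then $\deg U\le r-1$.
3. If there is no such interval, $r\ge2$ and $\ell\ge3$, select $\lambda_1$ and move it to the right. Give $U_0$ one zero in $(\lambda_1,\lambda_2)$. Then $\deg U=2$.
4. If there is no such interval and $r=\ell=2$, the nodes are not $\{-1,1\}$, because (ii) fails. Select $\lambda_1$ and move it to the left if $\lambda_1>-1$. Otherwise select $\lambda_2$ and move it to the right. Take $U_0=1$.

Choose the sign of $U$ so that $h>0$ at the real nodes.

On the circle, each moved linear factor has modulus at least $1-O(\varepsilon)$ times the original one. So some constant multiple $Z_\varepsilon$ of $Z_1Z_2$ satisfies $Z_\varepsilon\to Z$ and $v:=|Z_\varepsilon|^2-|Z|^2\ge0$ on the circle. Direct substitution gives $\tilde h/h\equiv QZ_\varepsilon/Z_\varepsilon^\#$, where the polynomial

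$$Q\equiv z^{\deg Z_1-\deg Z_2}\,\tilde\eta U_0/(\eta\tilde U_0)$$

does not depend on $\varepsilon$. Since $Q\tilde Q\equiv1$, we have $|Q|\le1+K_0|Z|^2$ on the circle for some constant $K_0$. Take

$$g=Q\,\frac{Z_\varepsilon Z_\varepsilon^\#-ZZ^\#}{(Z_\varepsilon^\#)^2}.$$

Its poles are admissible, and $g\equiv\tilde h/h$. On the circle,

$$|g|\le\frac{(1+K_0|Z|^2)\,v}{v+|Z|^2}.$$

For small $\varepsilon$ we have $K_0v<1$, so $|g|<1$ wherever $Z\ne0$. Lemma 5 applies. The construction works equally for $z^2\eta$, so both parities of $n$ are covered. ∎

The condition involves only the input and $s$, so it can be imposed before anything is known about the process coefficients.

**Corollary 7.** Let $m=n-1$.

(a) White noise plus one sinusoid of frequency $\omega_0\in(0,\pi)$ is safe if and only if the ratio of sinusoid power to noise power is at most $2\sin\omega_0$.

(b) White noise plus two or more sinusoids of distinct frequencies in $(0,\pi)$ is never safe.

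(c) For $0<r\le1$ and $0<\phi<\pi$, the spectrum $|1-2rz\cos\phi+r^2z^2|^2$ is safe if and only if $r|\cos2\phi|\le(1+r^2)\sin\phi$.

**Proof:** In (a), with power ratio $a$, we have $c=1$ and $K=2/a$. In (b), $\ell\ge4$. In (c), $c=z^2$ and $K=1+r^2$. ∎

## 5. EXAMPLE

Let $n=4$ and $m=3$. Take white noise of unit power plus a sinusoid of frequency $\pi/2$ and power $4$, twice the limit in Corollary 7(a). Then $\Pi=1+z^2$, $a_1=a_2=2$ and $w_i\Pi'(z_i)=-4$. Up to normalization, let

$$A_0=12+13z+4z^2-7z^3-8z^4,\qquad A=121-60z+180z^2-60z^3+119z^4 .$$

Both polynomials are stable by the Schur–Cohn test. They are coprime, as reduction modulo $3$ shows. One finds $3zAA_0+(A^\#)^2=(1+z^2)R$, where

$$R=14161-9924z+34838z^2-20364z^3+35159z^4-13296z^5+13582z^6-2856z^7 .$$

At $z=\pm j$ we have $3zAA_0=-3600=-4R$. So (10) holds with $U=3z$ and $V=1$.

Let $B_0$ and $B$, of degree at most three, solve $B_0A-BA_0=R$. Then $B/A$ is a false stationary point for the process $B_0/A_0$. It is a fixed point of (3), so no DOA contains it.

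If the power of the sinusoid is lowered to $2$ or less, no process with $m=n-1$ has a false stationary point. The same is true if the input is replaced by any of the spectra (5) or (6). The positive real condition does not give these conclusions, since here $\Re\{A_0/A\}$ changes sign at $\pi/2$.

## 6. CONCLUSION

For models with $m\ge n-1$, an input with any prescribed stop band can be shaped so that the asymptotic output error criterion has no nonglobal local minimum, for any stable process in the model set. For the same models, Theorem 6 identifies all the safe inputs made of ARMA noise and finitely many sinusoids.

Three limits remain. The false stationary points constructed for unsafe inputs are not shown to be local minima. With a safe input, steepest descent started above the level in Lemma 1 may still approach a non-minimal model or the stability boundary. Finally, Theorem 3 shows that safe non-rational spectra exist, but their classification is left open.
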